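\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{An elementary proof of the exact boundary controllability criterion for the hinged linear biharmonic Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y$, $\gamma<0$, on an interval with hinged ends, controlled through the value of $\partial_x^2y$ at the left end. Ammari and Bouzidi proved that it is exactly controllable in $H^{-1}$, by $L^2$ controls and in any time $T>0$, precisely when $\gamma$ avoids an explicit countable set. We give a short, self-contained proof of their theorem. The reciprocals of all the nonzero differences of eigenvalues have a finite sum. For noncritical $\gamma$, this yields a single real weight on $[0,T]$ for which the exponentials of the problem are exactly orthonormal, and the control is then given by a formula. Neither the theorems of Ingham, Haraux and Beurling nor the Hilbert Uniqueness Method are used.
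\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification}. 93B05, 93B07, 93C20, 35Q41, 42A70.\\
{\it Key words and phrases}. Biharmonic Schr\"odinger equation, boundary control, moment problem, orthogonal exponentials.

\section{Introduction and main result}

Let $\ell>0$, $T>0$ and $\gamma<0$. This paper is concerned with the control system
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y, &(t,x)\in(0,T)\times(0,\ell),\\
y(t,0)=y(t,\ell)=\partial_x^2y(t,\ell)=0,\quad \partial_x^2y(t,0)=f(t), &t\in(0,T),\\
y(0,x)=y_0(x), &x\in(0,\ell).
\end{cases}
\end{equation}
The state $y$ and the control $f$ are complex valued, and solutions are understood in the sense of transposition, which is recalled in Section~\ref{sec:proof}. We call System \eqref{sys} \emph{exactly controllable in time $T$} when every $y_0\in H^{-1}(0,\ell)$ can be driven to $y(T)=0$ by some $f\in L^2(0,T)$.

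Fourth-order Schr\"odinger equations appear in the work of Karpman \cite{Karpman} and of Karpman and Shagalov \cite{KS} on the effect of higher-order dispersion on nonlinear waves. For $\gamma=0$, boundary controllability was obtained by Zheng and Zhou \cite{ZZ} under clamped conditions and by Wen, Chai and Guo \cite{WCG} under hinged conditions. Capistrano-Filho and Cavalcante \cite{CC} treated internal controls on the circle, and Ammari and Bouzidi \cite{AB1} the clamped problem with variable coefficients. For System \eqref{sys}, Ammari and Bouzidi \cite{AB} discovered that controllability is lost exactly on the set
\begin{equation}\label{crit}
\Gamma^*=\Big\{-\frac{\pi^2}{\ell^2}(p^2+q^2)~:~p,q\in\N^*,\ p<q\Big\}.
\end{equation}
They determine the eigenvalues $\lambda_n$, deduce an observability inequality from Beurling's density theorem, and conclude by the Hilbert Uniqueness Method \cite{Lions}.

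The simplest earlier route that we know replaces Beurling's theorem by the theorem of Kahane \cite{Kahane} and Haraux \cite{Haraux} on frequencies whose gaps tend to infinity. Jaming and Komornik \cite[Theorem 3.1]{JK} argue in this way for a related problem, where the critical parameters are found, as they are below, by factoring $\lambda_n-\lambda_m$. Written out in full, that route has three stages. One proves Ingham's direct and inverse inequalities \cite{Ingham} and applies them to the high frequencies. One then restores the low frequencies one at a time, proving a new inverse inequality at each step (see \cite[Sections 2.1 and 2.3]{JS} for these two stages). Finally one passes from observability to control by duality. Another route is the moment method \cite{FR,TT,Lissy}, which constructs one biorthogonal function for each mode and requires estimates that are uniform in the mode.

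The proof given here replaces all of this by the construction of one function. We observe that the reciprocals of the nonzero differences $\lambda_n-\lambda_m$ are absolutely summable over \emph{all pairs} $(m,n)$. A simple recursion then produces a function $w$, supported in $[0,T]$ and of integral one, whose Fourier transform vanishes at all these differences. For $\gamma\notin\Gamma^*$, the Gram matrix of the functions $e^{i\lambda_nt}$ with respect to $w(t)\,dt$ is therefore the identity. There is no inverse inequality to prove and no operator to invert. We obtain the main theorem of \cite{AB}, together with a formula for the control. To state it, set
\begin{equation}\label{modes}
k_n=\frac{n\pi}{\ell},\qquad \lambda_n=k_n^4+\gamma k_n^2,\qquad \phi_n(x)=\frac{\sin(k_nx)}{k_n},\qquad n\in\N^*,
\end{equation}
and let $\langle\cdot,\cdot\rangle$ be the bilinear pairing of $H^{-1}(0,\ell)$ with $H^1_0(0,\ell)$ that extends $\int_0^\ell uv\,dx$.

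\begin{theorem}\label{main}
Let $\ell>0$, $T>0$ and $\gamma<0$.

\noindent{\bf(a)} If $\gamma\notin\Gamma^*$, then System \eqref{sys} is exactly controllable in time $T$. More precisely, there is a continuous function $w:[0,T]\to\R$ such that, for every $y_0\in H^{-1}(0,\ell)$, the control
\begin{equation}\label{control}
f(t)=i\,w(t)\sum_{m\geq1}\langle y_0,\phi_m\rangle\,e^{i\lambda_mt}
\end{equation}
belongs to $L^2(0,T)$ and gives $y(T)=0$.

\noindent{\bf(b)} If $\gamma\in\Gamma^*$, then System \eqref{sys} is not exactly controllable in time $T$.
\end{theorem}

The ingredients of the construction are old, although we prove everything that we use. It is classical that a sequence with summable reciprocals lies in the zero set of the Fourier transform of a nonzero function with arbitrarily small support; see the survey \cite{Redheffer}. Infinitely repeated averaging is the process of Bray and Mandelbrojt (see \cite[Section 1.3]{Hormander}), which Lissy \cite{Lissy} used in the moment method. Haraux \cite{Haraux} removes a frequency by means of an average of translates. Jorgensen and Pedersen \cite{JP} studied exponentials that are orthogonal for infinite convolutions of two-point measures. A weight of variable sign that cancels the cross terms also occurs in a standard proof of Ingham's inequality \cite[Proposition 2.2]{JS}, but it is not compactly supported and the argument needs a large time. Our contribution is to apply the classical construction to the whole set of differences of eigenvalues, a step that we have not seen in the literature. It relies on the fast growth of $\lambda_n$. It does not cover the frequencies $n^2$ of the second-order equation, for which the sum of the reciprocal differences diverges.

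Section~\ref{sec:spec} contains the summability property. The weight is constructed in Section~\ref{sec:weight}. In Section~\ref{sec:proof} we solve System \eqref{sys} mode by mode and prove Theorem~\ref{main}.

\section{Spectral analysis}\label{sec:spec}

The functions in \eqref{modes} satisfy
\[
\phi_n''''-\gamma\phi_n''=\lambda_n\phi_n,\qquad \phi_n=\phi_n''=0\ \text{ at } x=0,\ell,\qquad \phi_n'(0)=1.
\]
We give $H^1_0(0,\ell)$ the norm $\|u'\|_{L^2(0,\ell)}$ and $H^{-1}(0,\ell)$ the dual norm. The derivatives $\phi_n'(x)=\cos(k_nx)$ form an orthogonal basis of the space of $L^2$ functions with mean zero. Hence $(\phi_n)$ is an orthogonal basis of $H^1_0(0,\ell)$, with $\|\phi_n\|^2_{H^1_0}=\ell/2$. It follows that $u\mapsto(\langle u,\phi_n\rangle)_{n\geq1}$ is a bijection from $H^{-1}(0,\ell)$ onto $\ell^2(\N^*)$, and that
\begin{equation}\label{norm}
\|u\|_{H^{-1}}^2=\frac2\ell\sum_{n\geq1}|\langle u,\phi_n\rangle|^2.
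\end{equation}

\begin{lemma}\label{lem:diff}
{\bf(a)} Only finitely many pairs $m<n$ satisfy $\lambda_m=\lambda_n$, and there is such a pair if and only if $\gamma\in\Gamma^*$.

\noindent{\bf(b)} For every $\gamma<0$,
\[
\sum_{m<n,\ \lambda_m\neq\lambda_n}\frac1{|\lambda_n-\lambda_m|}<\infty.
\]
\end{lemma}

\begin{proof}
Let $m<n$. We have
\[
\lambda_n-\lambda_m=(k_n^2-k_m^2)(k_n^2+k_m^2+\gamma),
\]
which gives (a). The first factor is at least $\pi^2n/\ell^2$, and the second is at least $k_n^2/2$ as soon as $k_n^2\geq2|\gamma|$. For each such $n$, the $n-1$ indices $m<n$ thus contribute at most $2\ell^4/(\pi^4n^2)$ to the sum. This gives (b).
\end{proof}

\begin{corollary}\label{cor:upper}
For every $\gamma<0$ and $T>0$ there is a constant $K$ such that, for all $(c_n)\in\ell^2(\N^*)$, the series $\sum c_ne^{i\lambda_nt}$ converges in $L^2(0,T)$ and
\begin{equation}\label{upper}
\int_0^T\Big|\sum_{n\geq1}c_ne^{i\lambda_nt}\Big|^2dt\leq K\sum_{n\geq1}|c_n|^2.
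\end{equation}
\end{corollary}

\begin{proof}
Since $|\int_0^Te^{i\xi t}dt|\leq2/|\xi|$ for real $\xi\neq0$, Lemma~\ref{lem:diff} shows that
\[
K:=T+\sum_{m<n}\Big|\int_0^Te^{i(\lambda_n-\lambda_m)t}dt\Big|<\infty.
\]
For a finite sum, \eqref{upper} follows by expanding the square and using $2|c_mc_n|\leq\sum_j|c_j|^2$ for $m<n$. The general case follows by the Cauchy criterion.
\end{proof}

\section{Observability by means of a single weight}\label{sec:weight}

The next proposition is the main step of the proof. The weight is allowed to change sign.

\begin{proposition}\label{prop:weight}
For every $\gamma<0$ and $T>0$ there is a continuous function $w:[0,T]\to\R$ such that, for all $m,n\in\N^*$,
\begin{equation}\label{ortho}
\int_0^Tw(t)\,e^{i(\lambda_m-\lambda_n)t}\,dt=
\begin{cases}
1&\text{if }\lambda_m=\lambda_n,\\
0&\text{if }\lambda_m\neq\lambda_n.
\end{cases}
\end{equation}
\end{proposition}

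\begin{proof}
List the nonzero numbers $|\lambda_n-\lambda_m|$, $m<n$, as $d_1,d_2,\dots$. By Lemma~\ref{lem:diff}(b) we can fix $N$ such that $\sum_{j>N}\pi/d_j\leq T/2$. Take a real function $w_0\in C^\infty(\R)$, supported in $[0,T/2]$ and of integral one, and define
\[
w_j(t)=
\begin{cases}
w_{j-1}(t)+d_j^{-2}\,w_{j-1}''(t), &1\leq j\leq N,\\[4pt]
\frac12\big(w_{j-1}(t)+w_{j-1}(t-\pi/d_j)\big), &j>N.
\end{cases}
\]
A step of the first kind does not enlarge the support, and a step of the second kind extends it to the right by at most $\pi/d_j$. So every $w_j$ is real, smooth and supported in $[0,T]$.

Write $\widehat v(\xi)=\int_\R v(t)e^{-i\xi t}dt$. Step $j$ multiplies the Fourier transform by
\[
1-\xi^2/d_j^2\qquad\text{or by}\qquad \tfrac12\big(1+e^{-i\pi\xi/d_j}\big).
\]
Both factors equal $1$ at $\xi=0$ and vanish at $\xi=\pm d_j$. Therefore
\begin{equation}\label{zeros}
\widehat{w_j}(0)=1,\qquad \widehat{w_j}(\pm d_r)=0\quad\text{for }1\leq r\leq j.
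\end{equation}

A step of the second kind does not increase the supremum norm of the derivative. By the mean value theorem,
\[
\|w_j-w_{j-1}\|_\infty\leq\frac{\pi}{2d_j}\|w_{j-1}'\|_\infty\leq\frac{\pi}{2d_j}\|w_N'\|_\infty,\qquad j>N.
\]
These bounds are summable, so $w_j$ converges uniformly to a continuous real function $w$ supported in $[0,T]$. Letting $j\to\infty$ in \eqref{zeros} gives $\widehat w(0)=1$ and $\widehat w(\pm d_r)=0$ for every $r$, which is \eqref{ortho}.
\end{proof}

For $z_0=\sum c_n\phi_n\in H^1_0(0,\ell)$, the solution of the uncontrolled system (that is, \eqref{sys} with $f=0$ and initial state $z_0$) and its boundary trace are
\begin{equation}\label{free}
z(t)=\sum_{n\geq1}c_ne^{i\lambda_nt}\phi_n,\qquad \partial_xz(t,0)=\sum_{n\geq1}c_ne^{i\lambda_nt}.
\end{equation}
The trace is the classical one for finite sums, and by Corollary~\ref{cor:upper} it extends to a bounded map from $H^1_0(0,\ell)$ to $L^2(0,T)$.

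\begin{remark}
Let $\gamma\notin\Gamma^*$. Expanding the square and using \eqref{ortho}, we find the identity
\[
\|z_0\|_{H^1_0}^2=\frac\ell2\int_0^Tw(t)\,|\partial_xz(t,0)|^2\,dt.
\]
As $w$ is bounded, it implies the observability inequality of \cite{AB}. We shall not need this fact.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

We first recall the notion of solution. If $y$ is a smooth solution of \eqref{sys} and $z$ is a finite sum of the form \eqref{free}, integration by parts gives
\[
\frac{d}{dt}\int_0^\ell y\,\overline z\,dx=-i\Big[\partial_x^2y\;\overline{\partial_xz}\Big]_{x=0}^{x=\ell}=if(t)\,\overline{\partial_xz(t,0)}.
\]
Accordingly, $y\in C([0,T];H^{-1}(0,\ell))$ solves \eqref{sys} \emph{in the sense of transposition} if
\begin{equation}\label{transp}
\langle y(t),\overline{z(t)}\rangle=\langle y_0,\overline{z_0}\rangle+i\int_0^tf(s)\,\overline{\partial_xz(s,0)}\,ds
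\end{equation}
for all $t\in[0,T]$ and all $z_0\in H^1_0(0,\ell)$.

\begin{proposition}\label{prop:wp}
Let $\gamma<0$, $y_0\in H^{-1}(0,\ell)$ and $f\in L^2(0,T)$, and put $a_n=\langle y_0,\phi_n\rangle$. Then System \eqref{sys} has exactly one solution in the sense of transposition. It is given by
\begin{equation}\label{duhamel}
\langle y(t),\phi_n\rangle=e^{i\lambda_nt}\Big(a_n+i\int_0^tf(s)e^{-i\lambda_ns}\,ds\Big),\qquad n\in\N^*.
\end{equation}
\end{proposition}

\begin{proof}
Both sides of \eqref{transp} are conjugate linear and continuous in $z_0$. So \eqref{transp} is equivalent to its special cases $z_0=\phi_n$, which are \eqref{duhamel}. This proves uniqueness. For existence, the Cauchy--Schwarz inequality and \eqref{upper} give, for $0\leq t_1\leq t_2\leq T$,
\[
\sum_{n}\Big|\int_{t_1}^{t_2}f(s)e^{-i\lambda_ns}ds\Big|^2
=\sup_{c}\Big|\int_{t_1}^{t_2}f(s)\,\overline{\sum_nc_ne^{i\lambda_ns}}\,ds\Big|^2
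\leq K\int_{t_1}^{t_2}|f(s)|^2ds,
\]
where $c$ runs over the finitely supported sequences with $\sum|c_n|^2\leq1$. Hence the sequence in parentheses in \eqref{duhamel} is a continuous function of $t$ with values in $\ell^2(\N^*)$. By dominated convergence, it remains so after multiplication by the unimodular factors $e^{i\lambda_nt}$. In view of \eqref{norm}, formula \eqref{duhamel} defines an element of $C([0,T];H^{-1}(0,\ell))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\bf(a)} Let $\gamma\notin\Gamma^*$, so that the $\lambda_n$ are pairwise distinct by Lemma~\ref{lem:diff}(a). Take $w$ from Proposition~\ref{prop:weight} and define $f$ by \eqref{control}. The sequence $a_m=\langle y_0,\phi_m\rangle$ is square summable by \eqref{norm}, so the series in \eqref{control} converges in $L^2(0,T)$ by Corollary~\ref{cor:upper}. Since $w$ is bounded, $f\in L^2(0,T)$ and we may integrate term by term. By \eqref{ortho},
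\[
\int_0^Tf(t)e^{-i\lambda_nt}\,dt=i\sum_{m\geq1}a_m\int_0^Tw(t)e^{i(\lambda_m-\lambda_n)t}\,dt=ia_n.
\]
Now \eqref{duhamel} gives $\langle y(T),\phi_n\rangle=e^{i\lambda_nT}(a_n-a_n)=0$ for every $n$. Thus $y(T)=0$.

\smallskip
\noindent{\bf(b)} Let $\gamma\in\Gamma^*$. By Lemma~\ref{lem:diff}(a) there are $p<q$ with $\lambda_p=\lambda_q$. Whatever the control, \eqref{duhamel} gives
\begin{equation}\label{obstruction}
\langle y(T),\phi_p-\phi_q\rangle=e^{i\lambda_pT}(a_p-a_q).
\end{equation}
For $y_0=\phi_p$ we have $a_p=\int_0^\ell\phi_p^2\,dx>0$ and $a_q=0$. No control drives this initial state to zero.
\end{proof}

\begin{remark}
The same proof identifies the controllable states when $\gamma\in\Gamma^*$. A state $y_0\in H^{-1}(0,\ell)$ can be driven to zero in time $T$ if and only if $a_p=a_q$ whenever $\lambda_p=\lambda_q$. Necessity follows from \eqref{obstruction}. For sufficiency, keep in \eqref{control} one index $m$ for each distinct eigenvalue and repeat the computation in (a).
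\end{remark}

\end{document}
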